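# Timely Updates in Energy Harvesting Two-hop Networks Without Feedback: Exact Large-Battery Limits for a Bottleneck Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends status updates to a destination through a relay. Both nodes store Poisson energy arrivals in finite batteries, and the source harvests $r>1$ times faster than the relay. The setting is *decentralized*: the source learns nothing about the relay's energy. We determine the leading term of the optimal excess age of information over the infinite-battery limit as the relay's battery size $B$ grows. The source's battery is at least as large, and time is measured in mean relay harvesting intervals. If the service times $d$ and $\bar d$ of the two hops satisfy $0<d\le1/\sqrt{18}$ and $2d+\bar d\le1$, the leading term is $d^2/B$. A central controller attains $\pi^2/(2B^2)$, so decentralization changes the order of convergence. If $d=0$ and $\bar d<1$, the order $B^{-2}$ is attainable without feedback. For $1<r\le2$ the optimal coefficient is then $\Gamma(1/4)^8/(128\pi^2(r-1))$. For larger $r$, it is given by a scalar quantization problem, provided that the source's battery grows faster than $B$. In the asymptotically optimal policies, the source transmits several interleaved schedules and the relay chooses among them using battery thresholds. The converses hold for all decentralized policies.

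## I. Introduction

Monitoring applications need the information at a receiver to be *fresh*. The *age of information* (AoI) measures this by the time that has passed since the newest delivered update was generated [2], [3]. When transmitters harvest their energy, a low age calls for two things that conflict: updates should be evenly spaced, and their rate should follow the random energy supply. In a relay network these tasks can fall to different nodes. Only the source chooses when updates are generated, while the scarce energy may be at the relay.

The single-hop problem is well understood. Following early work such as [4], reference [5] shows that best effort uniform updating is optimal with an infinite battery. It also shows that a battery of size $B$ costs at most $O(\log^2B/B^2)$ in age; a similar rate appears for utility maximization in [10]. References [6], [7] prove that energy-dependent threshold policies are optimal for finite batteries. Single-hop systems with partial battery knowledge are treated in [9], and a two-hop system with an average forwarding budget, in which the relay polls the source, is solved in [8].

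The closest work is that of Arafa and Ulukus [1]. They consider an energy harvesting two-hop network with fixed service times, infinite batteries, equal harvesting rates and a central controller. They show that the source should transmit *just in time*, so that the two nodes act as one. They leave open the decentralized problem and the finite battery problem.

In this paper we treat these two problems together, for large batteries and a relay that harvests more slowly than the source. Let the relay harvest at rate $1$ into a battery of size $B$, and the source at rate $r>1$ into a battery of size $B_s\ge B$. Let the service times satisfy $d+\bar d<1$. We prove that the optimal age exceeds $\frac12+d+\bar d$ by the following amounts, up to a factor $1+o(1)$.

| Setting | Further conditions | Excess age |
|---|---|---|
| Centralized | none | $\pi^2/(2B^2)$ |
| Decentralized, $d>0$ | $18d^2\le1$ and $2d+\bar d\le1$ | $d^2/B$ |
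| Decentralized, $d=0$ | $r\le2$ | $\dfrac{\Gamma(1/4)^8}{128\pi^2(r-1)B^2}$ |
| Decentralized, $d=0$ | $B_s/B\to\infty$ | $\kappa(r)/B^2$, see (9) |

The first row is essentially a single-battery statement and serves as a benchmark. The other rows are our contribution. With zero service times, the last row extends to lines with any fixed number of hops and a unique slowest relay.

Since the source cannot know which update rate the relay needs, it spends its spare energy on offering several rates at once. The relay changes schedules when two of them pass close to each other. If $d=0$ they can meet exactly, and a change is free. If $d>0$ they stay $d$ apart, which raises the order from $B^{-2}$ to $B^{-1}$.

The main difficulty is the converse, because the source may vary its schedule arbitrarily with its belief about the relay's battery. We use a potential defined on the *distribution* of the battery level, and two combinatorial inequalities about the choices that a fixed set of time stamps can offer.

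We note that several of our tools come from other areas. The potential is a rank-dependent functional in the sense of [12]. Its growth estimate resembles high-resolution quantization bounds [15]. We also use an exchange argument from Aubry–Mather theory [13] and a weighted form of the Laplacian eigenvalue bound in [14]. The relay's thresholds are modeled on Brownian drift control [11]. We prove the versions of these facts that we need.

## II. System Model and Problem Formulation

Energy units reach the source and the relay according to independent Poisson processes of rates $r>1$ and $1$. The batteries have finite sizes $B_s\ge B$ and $B$, and are initially full. Energy that finds a full battery is lost. Each transmission consumes one unit when it starts.

The source generates an update when it starts transmitting it, and this time is the update's *stamp*. Transmissions take $d\ge0$ time units at the source and $\bar d\ge0$ at the relay, and each node sends one packet at a time. The relay may store, drop or forward what it receives. It is half-duplex, so a packet whose reception overlaps a relay transmission is lost. (In [1] the controller prevents such overlaps. Our lower bounds also hold if they are forbidden.) We assume $D\triangleq d+\bar d<1$.

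The age $a(t)$ is $t$ minus the largest stamp at the destination. The initial stamp is $-1$.

### A. The Centralized and Decentralized Settings

In the *centralized* setting, one controller causally observes both energy processes. In the *decentralized* setting, the source causally observes only its own energy, and the relay causally observes its own energy and the source's transmissions. The nodes share a clock and may share randomness. In each setting we study the *excess age*

$$\Delta\triangleq\inf_{\text{policies}}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Ta(t)\,dt-D-\frac12,$$

denoted by $\Delta_{\rm cen}$ and $\Delta_{\rm dec}$. Limits are taken as $B\to\infty$ with $r,d,\bar d$ fixed. The notation $\tilde O(\cdot)$ hides powers of $\log B$.

### B. Chains and Jitter

We shift the relay's clock by $d$. Let $b(t)$ be its battery level at real time $t+d$. Let $u(t)$ be the largest stamp whose forwarding has started by then, or $-1$ if there is none. Put $y(t)\triangleq t-u(t)\ge0$. Then $a(t+D)=y(t)+D$, so the excess age of a policy is the long term average of $y$ minus $\frac12$.

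A *chain* $\mathbf x$ is a sequence $x_0<\dots<x_n$. Its *gaps* are the intervals $e=[x_{i-1},x_i]$. Set $\delta_e\triangleq|e|-1$, and call $J(\mathbf x)\triangleq\frac12\sum_e\delta_e^2$ the *jitter*. Expanding the squares gives

$$\frac12\sum_e|e|^2=J(\mathbf x)+(x_n-x_0)-\frac n2. \tag{1}$$

## III. Solution Building Blocks

### A. A Lower Bound Based on the Battery's Distribution

Let $\mathcal Z$ be the class of random variables whose density $f$ is continuous and positive on a compact interval and zero elsewhere. The quantile function $P$ of $Z\in\mathcal Z$ has a continuous positive derivative on $[0,1]$. Define

$$R(Z)\triangleq\Big(\int\sqrt f\Big)^2=\Big(\int_0^1\sqrt{P'}\Big)^2,$$

which is the exponential of the Rényi entropy of order $\frac12$.

Fix a zero-mean $Z\in\mathcal Z$. For an integrable $X$, let $\Phi(X)$ be the maximum of $\mathbb E[XZ]$ over all couplings. It is attained by the monotone coupling. Thus $\Phi$ is subadditive, and it is unchanged when a constant is added to $X$. If $X$ takes nonnegative integer values and $F_k=\mathbb P(X\le k)$, then

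$$\Phi(X)=\sum_{k\ge0}G(F_k),\qquad G(s)\triangleq\int_s^1P. \tag{2}$$

In all lower bounds we take $L=B^{3/2}$. The first lemma shows that energy arrivals increase $\Phi$ at a minimum rate. Its proof is in Appendix A.

**Lemma 1.** *Let $X\in\{0,\dots,B\}$ be independent of a Poisson variable $A$ with mean $L$. Uniformly in the law of $X$,*

$$\Phi(X+A)-\Phi(X)\ge\big(R(Z)-o(1)\big)\frac L{2B}.$$

Since $\Phi(b(t))$ is bounded, the relay has to undo this growth. Let $\mathbf x_t$ be the chain of values taken by $u$ on the *window* $[t,t+L]$. Let $N_t$ be its number of gaps and $J_t$ its jitter, and put $\bar y_t\triangleq1+\mathbb Ey(t)+\mathbb Ey(t+L)$.

**Lemma 2.** *Let $\omega>0$ satisfy $\omega|Z|\le\frac12$. For every centralized policy and every $T>L$,*

$$\mathbb E\int_0^Ty\,dt-\frac T2\ge\big(R(Z)-o(1)\big)\frac{\omega T}{2B}-\frac1L\int_0^{T-L}\big(\omega\Phi(N_t)-\mathbb EJ_t\big)dt-O(B). \tag{3}$$

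*The error terms do not depend on the policy or on $T$.*

**Proof.** Call an energy unit at the relay *wasted* if it overflows or is spent without producing a new value of $u$. Let $n$, $J$ and $U$ be the number of gaps, the jitter and the number of wasted units over $[0,T]$. For $t\ge0$ inside a gap $[x,x']$ we have $y(t)\ge t-x$. By (1),

$$\int_0^Ty\,dt\ge J+u(T)-\frac n2+\frac{y(T)^2}2-\frac12\ge J+T-\frac n2-1.$$

Energy causality gives $\mathbb E[n+U]\le T+B$. If $U_t$ is the waste in $(t,t+L]$, it follows that

$$\mathbb E\int_0^Ty\,dt-\frac T2\ge\frac1L\int_0^{T-L}\mathbb E\Big[J_t+\frac{U_t}2\Big]dt-O(B). \tag{4}$$

The number $A_t$ of arrivals in the window is independent of $b(t)$, and $b(t)+A_t=b(t+L)+N_t+U_t$. Lemma 1 and subadditivity give

$$\Phi(N_t)+\Phi(U_t)\ge\big(R(Z)-o(1)\big)\frac L{2B}+\Phi(b(t))-\Phi(b(t+L)).$$

The last two terms together integrate to $O(LB)$. Also $\omega\Phi(U_t)\le\frac12\mathbb EU_t$. Substituting in (4) proves the lemma. ∎

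We apply (3) only to policies whose long term average of $y$ is at most $1$, since the others already satisfy our lower bounds. A term $O(\omega\bar y_t)$ in the integrand then costs only $O(\omega/L)=o(\omega/B)$ per unit time.

For a decentralized policy, we fix $T$ and condition on the shared randomness and on the source's entire energy process. The set $S$ of stamps generated by time $T$, together with $-1$, becomes a fixed finite set. The relay's arrivals remain Poisson, so (3) holds conditionally. We then average over the conditioning, using

$$\mathbb E|S|\le rT+B_s+1. \tag{5}$$

Our converses therefore hold even if the relay knows the source's whole schedule in advance.

### B. Route Selection Policies

Divide time into frames of length $L=(1+o(1))B^{3/2}$. A *route* is a chain from $0$ to $L$. Fix a scale $\omega\in\{1,1/B\}$. A route with $n$ gaps and jitter $J$ has *speed* $v\triangleq(n-L)B/L$ and *cost* $c\triangleq JB/(\omega L)$. For a finite family of routes, let

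$$H(q)\triangleq\max_{\text{routes}}\,(qv-c).$$

**Definition 1 (Route Selection Policy).** Let $p$ be a nondecreasing function. At time $jL$ the relay selects a route that maximizes $p(b(jL)/B)\,v-c$. During the frame it forwards, immediately upon reception, the packets whose stamps lie on this route shifted by $jL$. It ignores all other packets. A node with an empty battery skips its planned transmission. If an expected packet is missing, the relay spends its energy unit on a dummy transmission.

The maximizing speed is nondecreasing in $p$, so this is a threshold rule in the battery level. The next lemma is proved in Appendix B.

**Lemma 3.** *Let $\gamma,\eta>0$ and $r'<r$ be constants, and let $1\le K=\tilde O(1)$. Suppose that the following hold for all large $B$.*

*(a) Every route has gap lengths in $[\max\{D,\frac12\},2]$, and satisfies $\sum_e|\delta_e|=\tilde O(\sqrt B)$ and $c=\tilde O(1)$.*

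*(b) The source's planned stamps include the selected routes and are at least $d$ apart. There are $O(1)$ of them in any unit interval, and at most $r'x+\frac23B_s$ in any interval of length $x$.*

*(c) We have $H(q)\ge|q|\log^2B$ for $K\le|q|\le K+1$. Moreover, $\gamma+H>0$ on $[-K,K]$ and*

$$\int_{-K}^K\frac{dq}{2(\gamma+H(q))}\le1-4\eta. \tag{6}$$

*Then, for a suitable $p$, the policy has excess age at most $(\gamma+o(1))\,\omega/B$.*

### C. The Centralized Benchmark

Define $g_q(\delta)\triangleq-q\delta/B-\delta^2/2$. Since $N_t-L=-\sum_e\delta_e+y(t)-y(t+L)$, we have

$$\frac qB(N_t-L)-J_t=\sum_{e\in\mathbf x_t}g_q(\delta_e)+\frac qB\big(y(t)-y(t+L)\big). \tag{7}$$

**Theorem 1.** *If $r>1$, $B_s\ge B$ and $D<1$, then $\Delta_{\rm cen}=(\pi^2/2+o(1))/B^2$.*

**Proof.** We have $g_q\le q^2/(2B^2)$, and $g_q(\delta)>0$ only if $|\delta|<2|q|/B$. The gaps of $\mathbf x_t$ have total length at most $L+y(t)$. Setting $q=Z$ in (7) gives

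$$\Phi(N_t)/B-\mathbb EJ_t\le\big(\mathbb EZ^2+o(1)\big)L/(2B^2)+O(\bar y_t/B).$$

Lemma 2 with $\omega=1/B$ yields $\liminf B^2\Delta_{\rm cen}\ge\frac12(R(Z)-\mathbb EZ^2)$. Rescaling $Z$ optimally turns the right side into $R(Z)^2/(8\mathbb EZ^2)$. Along symmetric truncations of the density $\frac2\pi(1+q^2)^{-2}$ we have $R\to2\pi$ and $\mathbb EZ^2\to1$. This gives the lower bound.

For the upper bound, take $\omega=1/B$ and $K=\log^5B$. Use all equally spaced routes with $|v|\le\log^6B$, and let the source transmit only on the selected route. This is causal because the first gap is longer than $d$. Then $H(q)=q^2/2+o(1)$ uniformly for $|q|\le K+1$, and the integral in (6) tends to $\pi/\sqrt{2\gamma}$. Lemma 3 applies for every $\gamma>\pi^2/2$. ∎

## IV. The Decentralized Problem with $d>0$

When $d>0$, the stamps in $S$ are separated. The next lemma shows that the relay then pays in jitter for any variability in the number of packets it forwards. Let $d_0\triangleq\min\{d,1/\sqrt{18}\}$. The proof is in Appendix C.

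**Lemma 4.** *Let $Z$ be uniform on $[-d_0^2,d_0^2]$. If the random chain $\mathbf x_t$ lies in a fixed finite set whose points are at least $d_0$ apart, then*

$$\Phi(N_t)-\mathbb EJ_t\le O(\bar y_t).$$

The following policy meets this bound. Its source sends a uniform schedule and, on rare occasions, a second schedule beside it.

**Definition 2 (Uniform Updating with Detours).** Fix an integer $n\ge5+1/d$.

- A *fast detour* on $[0,n]$ consists of $0$, $n$, and $n$ equally spaced points from $1-d$ to $n-1+d$.
- A *slow detour* on $[0,n]$ consists of $0$, $n$, and $n-2$ equally spaced points from $1+d$ to $n-1-d$.

Let $L=\lceil B^{3/2}\rceil$ and $\nu=\lceil\sqrt B\log^3B\rceil$. In each frame the source transmits at all integer times, and also along $\nu$ fast and $\nu$ slow detours placed on disjoint intervals with integer endpoints. The relay has three routes. It takes no detours, all the fast ones, or all the slow ones, and follows the integers elsewhere.

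**Theorem 2.** *Let $r>1$, $B_s\ge B$, $d>0$ and $D<1$. Then $\liminf B\Delta_{\rm dec}\ge\min\{d^2,\frac1{18}\}$. If $2d+\bar d\le1$, then $\limsup B\Delta_{\rm dec}\le d^2$. In particular, if $18d^2\le1$ and $2d+\bar d\le1$, then*

$$\Delta_{\rm dec}=\frac{d^2+o(1)}B.$$

**Proof.** The variable in Lemma 4 has $R(Z)=2d_0^2$. Lemmas 2 and 4 with $\omega=1$ give the lower bound.

Now let $2d+\bar d\le1$ and use Definition 2. Each unit interval between consecutive integers contains at most one interior detour point, whose fractional part lies in $[d,1-d]$. The stamps are therefore at least $d$ apart. All route gaps lie in $[1-d,1+d]$, and $1-d\ge D$. Each frame has $o(B)$ extra stamps, so condition (b) of Lemma 3 holds with any $r'\in(1,r)$.

A fast detour has $n+1$ gaps and a slow one has $n-1$. Each has $\sum_e|\delta_e|=1$ and jitter at most

$$c_0\triangleq d^2+\frac1{2(n-3)}\le\frac12.$$

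Thus (a) holds with $\omega=1$, and $H(q)\ge(\nu B/L)(|q|-c_0)^+$, where $\nu B/L\sim\log^3B$. With $K=1$, the integral in (6) is at most $c_0/\gamma+o(1)$. Hence (c) holds for every $\gamma>c_0$. Letting $n\to\infty$ after $B\to\infty$ completes the proof. ∎

Observe that the coefficient does not depend on $r$. Under the conditions of the last statement, no fixed energy advantage at the source substitutes for feedback. An excess age of $\epsilon$ requires a relay battery of about $d^2/\epsilon$ units, against $\pi/\sqrt{2\epsilon}$ with a controller.

## V. The Decentralized Problem with $d=0$

When $d=0$, schedules can meet, and the limitation is the number of schedules that the source can afford. For a finite nonempty set $\mathcal V\subset\mathbb R$ of speeds, let

$$H_{\mathcal V}(q)\triangleq\max_{v\in\mathcal V}\Big(qv-\frac{v^2}2\Big)=\frac{q^2-\operatorname{dist}(q,\mathcal V)^2}2.$$

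Let $\mathcal H_r$ be the set of finite convex combinations $\sum_j\theta_jH_{\mathcal V_j}$ with $\sum_j\theta_j|\mathcal V_j|\le r$, and define

$$V_Z(r)\triangleq2\sup_{H\in\mathcal H_r}\mathbb EH(Z). \tag{8}$$

This is $\mathbb EZ^2$ minus the least mean square error obtainable by time sharing between scalar quantizers that have at most $r$ levels on average. It is concave and nondecreasing in $r\ge1$. For $r>1$, put

$$\kappa(r)\triangleq\sup_{Z\in\mathcal Z}\frac{R(Z)-V_Z(r)}2=\sup_{Z\in\mathcal Z}\frac{R(Z)^2}{8V_Z(r)}. \tag{9}$$

The two forms agree because $R$ scales linearly with $Z$ and $V_Z$ scales quadratically. Centering $Z$ preserves $R$ and cannot increase $V_Z$, so zero-mean variables suffice.

We need three lemmas, which are proved in Appendices D, E and F. The first evaluates (9) for $r\le2$. Since $\kappa$ is nonincreasing, it also shows that $\kappa$ is finite.

**Lemma 5.** *For $1<r\le2$,*

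$$\kappa(r)=\frac{\Gamma(1/4)^8}{128\pi^2(r-1)}\approx\frac{23.63}{r-1}.$$

The second shows that $k$ stamps per unit time, however they are placed, are worth no more than quantizers with $k$ levels on average.

**Lemma 6.** *Let $Z\in\mathcal Z$ have zero mean, and suppose $V_Z(k)\le\alpha+\beta k$ for all integers $k\ge1$, where $\beta\ge0$. Fix $\epsilon>0$. For all large $B$, uniformly over fixed finite sets $S$ containing the random chain $\mathbf x_t$,*

$$\frac{\Phi(N_t)}B-\mathbb EJ_t\le\frac{(\alpha+2\epsilon)L+\beta\,|S\cap[t,t+L]|}{2B^2}+O\Big(\frac{\bar y_t}B\Big).$$

The third is a duality statement that connects (9) with (6).

**Lemma 7.** *Let $\gamma>\kappa(r)$. There is $\eta>0$ such that, for every $M>0$, some $H\in\mathcal H_r$ satisfies $\gamma+H>0$ on $[-M,M]$ and*

$$\int_{-M}^M\frac{dq}{2(\gamma+H(q))}<1-6\eta. \tag{10}$$

*If $r\le2$, then $H$ can be formed from singletons and from pairs of speeds that are at least $4$ apart.*

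A mixture of speed sets is turned into a schedule as follows.

**Definition 3 (Superimposed Uniform Updating).** Let sets $\mathcal V_j$ with weights $\theta_j$ be given. Suppose that for each $j$ there is $\tau_j>0$ with $\tau_j(v-v')\in\mathbb Z$ for all $v,v'\in\mathcal V_j$. Choose $\ell_j\in[\tau_jB,\tau_jB+1)$ so that $\ell_j+\tau_jv$ is an integer for every $v\in\mathcal V_j$.

A *block* of type $j$ has length $\ell_j$. For each $v\in\mathcal V_j$, the source transmits on the grid that divides the block into $\ell_j+\tau_jv$ equal gaps. A frame consists of $\lceil\theta_j\sqrt B/\tau_j\rceil$ blocks of each type $j$. A route picks one speed from each $\mathcal V_j$ and follows its grid in all blocks of that type.

All grids of a block share its endpoints, so the relay changes grids at no cost. We can now state the main result of this section. Its proof is in Appendix G.

**Theorem 3.** *Let $r>1$, $B_s\ge B$, $d=0$ and $\bar d<1$. Then $\Delta_{\rm dec}=\Theta(B^{-2})$ and $\liminf B^2\Delta_{\rm dec}\ge\kappa(r)$. If $r\le2$, or if $B_s/B\to\infty$, then*

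$$\Delta_{\rm dec}=\frac{\kappa(r)+o(1)}{B^2}.$$

*Moreover, $\kappa(r)>\pi^2/2$ for every $r>1$, and $\kappa(r)\to\pi^2/2$ as $r\to\infty$.*

For example, with equal batteries the ratio $\Delta_{\rm dec}/\Delta_{\rm cen}$ tends to about $4.79$ at $r=2$ and to about $19.2$ at $r=1.25$.

We note that the just-in-time property of [1] survives, since our relay never delays an update. The combined node does not survive. The lower bound uses $r$ only through (5), and $\kappa(r)\to\infty$ as $r\downarrow1$. Hence a decentralized policy whose source has long term transmission rate at most $1$, as it must if the relay forwards everything, cannot have excess age $O(B^{-2})$.

The result also extends to longer lines.

**Corollary 1.** *Consider a line with a fixed number of transmitting nodes, independent Poisson harvesting and zero service times. Each node observes only its own energy and the packets it receives. Let node $k$ be the unique slowest harvester, with rate $1$ and battery size $B$, and let all other battery sizes grow faster than $B$.*

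*If node $k$ is a relay and $r$ is the least harvesting rate before it, the optimal age is $\frac12+(\kappa(r)+o(1))/B^2$. If node $k$ is the source, it is $\frac12+(\pi^2/2+o(1))/B^2$.*

**Proof.** The destination is no fresher than the stream leaving node $k$. If node $k$ is a relay, condition on all earlier nodes and let $S$ consist of $-1$ and the stamps reaching node $k$ by time $T$. They all pass through a node of rate $r$, so (5) holds with that node's battery size, and the lower bound of Theorem 3 follows as before. If node $k$ is the source, apply the lower bound argument of Theorem 1 to its battery.

For achievability, node $k$ selects routes as in the corresponding theorem, and every other relay forwards each packet at once if it has energy. Earlier nodes carry a subset of the source's schedule. Later nodes carry at most $(1+o(1))x+o(B)$ packets in any interval of length $x$, by condition (a) of Lemma 3. Steps 1 and 3 of Appendix B therefore apply to all these nodes, and the rest of that proof is unchanged. ∎

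## VI. Conclusions and Future Directions

The large-battery cost of decentralization has been studied for a two-hop network whose relay is the energy bottleneck. Under the conditions of Theorems 2 and 3, the optimal excess age is asymptotic to $d^2/B$ for a positive first-hop service time, and to $\kappa(r)/B^2$ when that time is zero. In both cases the source transmits redundant updates, and the relay selects among them by battery thresholds.

Our bounds do not determine the coefficient when $d>1/\sqrt{18}$, or when $d=0$, $r>2$ and $B_s$ is comparable to $B$. Equal harvesting rates and exactly optimal policies for a given $B$ are also outside our results. It would be of interest to describe the transition between the two regimes when $d$ decreases with $B$.

## Appendix

### A. Proof of Lemma 1

Let $A(\tau)$, $0\le\tau\le L$, be a unit rate Poisson process independent of $X$. Put $F_k=\mathbb P(X+A(\tau)\le k)$ and $\pi_k=F_k-F_{k-1}$. Then $dF_k/d\tau=-\pi_k$. By (2) and $\int_0^1P=0$,

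$$\frac d{d\tau}\Phi(X+A(\tau))=\sum_k\pi_kP(F_k)=\sum_k\int_{F_{k-1}}^{F_k}\big(P(F_k)-P(s)\big)ds\ge\frac12\sum_k\pi_k^2m_k,$$

where $m_k$ is the minimum of $P'$ on $[F_{k-1},F_k]$.

If some $\pi_k$ exceeds $B^{-1/3}$, the right side exceeds $R(Z)/(2B)$ for large $B$, because $\min P'>0$. Otherwise, let $\mathcal I$ be the set of integers within $B^{0.8}$ of $[\tau,\tau+B]$. It has $(1+o(1))B$ elements, and it has probability $1-o(1)$ by Chebyshev's inequality. By Cauchy–Schwarz and the uniform continuity of $\sqrt{P'}$,

$$\sum_k\pi_k^2m_k\ge\frac1{|\mathcal I|}\Big(\sum_{k\in\mathcal I}\pi_k\sqrt{m_k}\Big)^2\ge\frac{R(Z)-o(1)}B.$$

Integrating over $\tau$ proves the lemma. ∎

### B. Proof of Lemma 3

Define $p$ on $\mathbb R$ by

$$p'=2\big(\gamma+H(p)\big)\min\{1,(K+1-|p|)^+\},\qquad p(2\eta)=-K.$$

Then $p$ is nondecreasing, $|p|\le K+1$, and $p'\le2(\gamma+H(p))$. By (a), all speeds and costs are $\tilde O(1)$, so $p'$ is bounded and Lipschitz with constants $\tilde O(1)$. We have $p\le-K$ on $(-\infty,2\eta]$, and by (6) we have $p\ge K$ on $[1-2\eta,\infty)$.

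Let $b_j=b(jL)$. Let $L+z_j$ be the number of gaps of the route selected in frame $j$, and let $L+\xi_j$ be the number of relay arrivals in that frame. Put $\mu=(L/B)\log^2B$. The selected route has $pv\ge H(p)$, so (c) gives

$$z_j\ge\mu\ \text{ if }b_j\ge(1-2\eta)B,\qquad z_j\le-\mu\ \text{ if }b_j\le2\eta B.$$

Call an event *negligible* if its probability is $O(B^{-m})$ for every $m$, uniformly in $j>B$.

*Step 1: The source rarely skips.* Suppose it skips at time $t$, and let $s$ be the last earlier time at which its battery was full. By (b), it harvested at most $r'(t-s)-B_s/3$ units between $s$ and $t$. For fixed $s$ and $t$, a Chernoff bound gives this probability at most $e^{-c_1(t-s+B)}$ for a constant $c_1>0$. Rounding $s$ and $t$ to integers and summing shows that a skip in frame $j$ is negligible.

*Step 2: The relay stays away from the boundaries.* Call a frame *calm* if the number of relay arrivals in each subinterval is within $B^{0.8}$ of its length. By (a), the number of planned relay transmissions is within $\tilde O(\sqrt B)$ of that length. The battery therefore moves by $o(B)$ during a calm frame.

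If calm frame $i$ starts with $b_i\ge\eta B$, there is no skip and $b_{i+1}\le b_i+\xi_i-z_i$. If it starts with $b_i\le(1-\eta)B$, there is no overflow and the reverse inequality holds.

A Poisson variable with mean $\lambda$ deviates from it by $x$ or more with probability at most $2e^{-x^2/(2(\lambda+x))}$. Hence, outside a negligible event, frames $j-B,\dots,j$ are calm and

$$|\xi_{j-k}+\dots+\xi_{j-1}|\le\tfrac12(\eta B+k\mu),\qquad1\le k\le B.$$

Here we used that the square of the right side is at least $\eta kL\log^2B$.

Assume these properties, and suppose $b_j>(1-\eta)B$. Take the largest $k\le B$ such that $b_{j-k},\dots,b_j$ are all at least $(1-2\eta)B$. Then

$$b_j\le b_{j-k}+\tfrac12\eta B-\tfrac12k\mu.$$

If $k=B$, the right side is negative. If $k<B$, then $b_{j-k}\le(1-2\eta)B+o(B)$, and the right side is below $(1-\eta)B$. Both cases are contradictions. Symmetrically, $b_j\ge\eta B$. Thus a relay skip or overflow in frame $j$ is negligible.

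*Step 3: Rare failures cost little.* An interval of length $5$ contains $O(1)$ planned transmissions. With probability bounded away from zero, independently over disjoint intervals, each node harvests enough for all of them in the first time unit. In that case a fresh update is forwarded during the interval. So $y(t)$ has an exponential tail, uniformly in $t$ and in large $B$.

*Step 4: Drift.* Outside a negligible event, frames $j-1$ and $j$ run as planned. By (1) we then have

$$\int_{jL}^{(j+1)L}y\,dt=\frac L2+J-\frac{z_j}2,\qquad b_{j+1}=b_j+\xi_j-z_j, \tag{11}$$

where $J$ is the jitter of the selected route. Let $\psi(x)=\omega B\int_0^{x/B}p-x/2$. Given $b_j$, the variable $\xi_j$ has mean $0$, variance $L$ and third absolute moment $O(L^{3/2})$, while $z_j=\tilde O(\sqrt B)$. Taylor's formula, with $p$ and $p'$ evaluated at $b_j/B$, gives

$$\mathbb E\Big[J-\frac{z_j}2+\psi(b_j+\xi_j-z_j)-\psi(b_j)\,\Big|\,b_j\Big]=\frac{\omega L}B\Big(c-pv+\frac{p'}2\Big)+\tilde O(\omega B^{1/4}).$$

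Since $c-pv=-H(p)$, this is at most $(\gamma+o(1))\omega L/B$. By Step 3 and Cauchy–Schwarz, the event on which (11) fails changes the expectations by $O(B^{-m})$ for every $m$. Summing over frames, the terms in $\psi$ telescope, and the lemma follows. ∎

### C. Proof of Lemma 4

Write $d$ for $d_0$ and drop the index $t$ from $\mathbf x_t$, $N_t$ and $J_t$. Let primes denote an independent copy, whose chain lies in the same fixed set. Here $G(s)=d^2s(1-s)$, so (2) gives

$$\Phi(N)=\frac{d^2}2\,\mathbb E|N-N'|. \tag{12}$$

*Step 1: Counting nested gaps.* Suppose $N\ge N'$. For gaps $e\subseteq e'$ with $e\in\mathbf x$ and $e'\in\mathbf x'$, let $j(e,e')\in\{0,1,2\}$ be the number of endpoints of $e$ that are not endpoints of $e'$.

Count the points of $\mathbf x$ in $e'$, giving weight $\frac12$ to endpoints of $e'$. If $e'$ contains no gap of $\mathbf x$, the count is at most $1$. Otherwise it equals $1+\frac12\sum_{e\subseteq e'}j(e,e')$. At most $(y(t)+y'(t+L))/d$ points of $\mathbf x$ lie outside the span of $\mathbf x'$. Summing over $e'$ gives

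$$d^2(N-N')\le\sum_{e\subseteq e'}\frac{d^2}2j(e,e')+d\big(y(t)+y'(t+L)\big). \tag{13}$$

*Step 2: Charging the terms.* Call a gap *good* if $|\delta_e|<\frac13$, and *bad* otherwise. A bad gap has $\delta_e^2/2\ge\frac1{18}\ge d^2$, and each term of the sum in (13) is at most $d^2$. There are three cases.

- If $e$ and $e'$ are good, separation gives $\delta_{e'}-\delta_e\ge d\,j(e,e')$. The term is then at most $\frac12(\delta_{e'}-\delta_e)^2$.
- If $e$ is bad, charge the term to $\delta_e^2/2$. Each $e$ lies in at most one $e'$.
- If a bad $e'$ contains $k\ge1$ good gaps of $\mathbf x$, charge their terms together to $\delta_{e'}^2/2$.

We check the last charge. If $k=1$, or if $k=2$ and the two gaps fill $e'$, the terms sum to at most $d^2$. If $k=2$ and they do not fill $e'$, then $\delta_{e'}>\frac13+d\ge2d$, so $\delta_{e'}^2/2\ge2d^2$. If $k\ge3$, then $\delta_{e'}>\frac{2k}3-1\ge\frac k3$, so $\delta_{e'}^2/2\ge kd^2$.

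The case $N'\ge N$ is symmetric. Let $m_e=\mathbb P(e\in\mathbf x)$, and consider only gaps with $m_e>0$. Write $e\sim f$ if $e$ and $f$ are distinct good gaps and one contains the other. Taking expectations gives

$$d^2\,\mathbb E|N-N'|\le\sum_{\{e,f\}:\,e\sim f}m_em_f(\delta_e-\delta_f)^2+\sum_{e\text{ bad}}m_e\delta_e^2+O(\bar y_t). \tag{14}$$

*Step 3: An eigenvalue bound.* The first sum in (14) is the quadratic form, evaluated at $\delta$, of the operator

$$(\mathcal L\phi)_e=\sum_{f\sim e}m_f(\phi_e-\phi_f),$$

which is self-adjoint for the weights $m_e$. We claim that its eigenvalues are at most $1$.

Let $e\subset f$ be good. Every neighbor of $e$ or $f$ either contains $e$ or lies in $f$. A good gap cannot contain two good gaps with disjoint interiors, so any two of these neighbors have overlapping interiors. A chain therefore uses at most one of them, and their total weight is at most $1$.

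Now let $\mathcal L\phi=\lambda\phi$ with $\lambda>0$ and $\phi\ne0$. Choose $e\sim f$ to maximize $h=\phi_e-\phi_f$, which is positive. Then

$$\lambda h=\sum_{g\sim e}m_g(\phi_e-\phi_g)+\sum_{g\sim f}m_g(\phi_g-\phi_f).$$

A common neighbor $g$ contributes $m_gh$ in total, and any other neighbor contributes at most $m_gh$. Hence $\lambda\le1$.

The right side of (14) is thus at most $\sum_em_e\delta_e^2+O(\bar y_t)=2\mathbb EJ+O(\bar y_t)$. With (12), this proves the lemma. ∎

### D. Proof of Lemma 5

Let $Z$ have zero mean. Put $G_0(s)=\sqrt{s(1-s)}$ and $w=\max_{0<s<1}G(s)/G_0(s)$.

Given $\mathcal V$, let $g(s)$ be its nearest point to $P(s)$. This is a nondecreasing step function with at most $|\mathcal V|-1$ jumps, of sizes $a_i$ at points $s_i$. The indicators of the intervals $(s_i,1]$ are positively correlated, so

$$2\mathbb EH_{\mathcal V}(Z)=\int_0^1(2Pg-g^2)\le\sum_i\big(2a_iG(s_i)-a_i^2s_i(1-s_i)\big)\le(|\mathcal V|-1)w^2.$$

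Equality holds for $\{0\}$. It also holds for the pair $\{-G(s)/s,\ G(s)/(1-s)\}$ at a maximizing $s$, whose points are $w/G_0(s)\ge2w$ apart. Hence

$$V_Z(r)=(r-1)w^2,\qquad1\le r\le2. \tag{15}$$

Let $I(s)=(s(1-s))^{3/4}$, which is concave, and let $\Lambda=\int_0^1ds/I=\Gamma(1/4)^2/\sqrt\pi$. We have $P'=-G''$ and $-G_0''=\frac14(s(1-s))^{-3/2}$. Cauchy–Schwarz and integration by parts, in which all boundary terms vanish, give

$$R(Z)\le\Lambda\int P'I=\Lambda\int G\,(-I'')\le\Lambda w\int G_0\,(-I'')=\Lambda w\int(-G_0'')I=\frac{\Lambda^2w}4. \tag{16}$$

To see that (16) is sharp, take $P$ odd about $\frac12$ with $P'=\min\{n,-G_0''\}$. Then $G_0-G$ is concave and vanishes at both endpoints, so $w\le1$. Also $R(Z)\to\Lambda^2/4$ as $n\to\infty$. Substituting in (9) gives $\kappa(r)=\Lambda^4/(128(r-1))$. ∎

### E. Proof of Lemma 6

*Step 1: Reduction to finitely many chains.* For a chain $\mathbf x$ in $S$, let $E(\mathbf x)=|x_0-t|+|x_n-t-L|$, and define the convex function

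$$h(q)=\max_{\mathbf x\subseteq S}\Big(\sum_{e\in\mathbf x}g_q(\delta_e)-\frac{E(\mathbf x)}B\Big).$$

Since $E(\mathbf x_t)=y(t)+y(t+L)$, equation (7) gives

$$\Phi(N_t)/B-\mathbb EJ_t\le\mathbb Eh(Z)+O(\bar y_t/B). \tag{17}$$

Choose $M$ with $|Z|\le M-1$. Round $Z$ at random to an adjacent point of a fine grid, obtaining $\tilde Z\in[-M,M]$ with $\mathbb E[\tilde Z\mid Z]=Z$. By convexity, $\mathbb Eh(Z)\le\mathbb Eh(\tilde Z)$.

Clipping a set $\mathcal V$ to $[-M,M]$ does not decrease $H_{\mathcal V}$ on that interval, and makes it $M$-Lipschitz. So, for a fine enough grid,

$$2\mathbb EH_{\mathcal V}(\tilde Z)\le\alpha+\epsilon+\beta|\mathcal V|\quad\text{for every }\mathcal V. \tag{18}$$

Let $\tilde Z$ take the values $q_1,\dots,q_m$ with probabilities $\pi_1,\dots,\pi_m>0$. These do not depend on $B$. Let $\mathbf x^j$ attain $h(q_j)$. Break ties by maximizing $\sum_{x\in\mathbf x}2^{-\operatorname{rank}(x)}$, with ranks taken in $S$. Put

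$$\Sigma_j=E(\mathbf x^j)+\sum_{e\in\mathbf x^j}|\delta_e|,\qquad\Sigma=\sum_j\Sigma_j.$$

*Step 2: Speeds.* If $\tau$ is interior to a gap $e$ of $\mathbf x^j$ with $|\delta_e|\le4M/B$, set $v_j(\tau)=-B\delta_e$. Otherwise set $v_j(\tau)=0$. A gap with $|\delta_e|>4M/B$ has $g_{q_j}(\delta_e)\le-|\delta_e|/B$, and the other gaps have length $1+O(1/B)$. So every gap satisfies

$$g_{q_j}(\delta_e)\le\int_e\Big(\frac{q_jv_j-v_j^2/2}{B^2}+O(B^{-5/2})\Big)d\tau-B^{-3/2}|\delta_e|.$$

The integrand is $O(B^{-2})$, and the part of $\mathbf x^j$ outside the window has length at most $E(\mathbf x^j)$. Hence, for large $B$,

$$h(q_j)\le\frac1{B^2}\int_t^{t+L}\Big(q_jv_j-\frac{v_j^2}2\Big)d\tau+O(LB^{-5/2})-B^{-3/2}\Sigma_j.$$

Let $k(\tau)$ be the number of distinct values among $v_1(\tau),\dots,v_m(\tau)$. Averaging over $j$ and using (18) gives

$$\mathbb Eh(\tilde Z)\le\frac1{2B^2}\int_t^{t+L}\big(\alpha+\epsilon+\beta k(\tau)\big)d\tau+O(LB^{-5/2})-B^{-3/2}\,\Sigma\min_j\pi_j. \tag{19}$$

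*Step 3: Distinct speeds need distinct stamps.* Say that two chains *fork* at a common point if both continue from it, to different points.

Suppose $\mathbf x^i$ and $\mathbf x^j$ fork at $x$ and next meet at $x'$. We claim that they have different numbers of gaps in between. Otherwise the two pieces have the same $\sum\delta_e$, and exchanging them shows, by optimality of both chains, that they have the same jitter. The tie-breaking rule would then select the same piece for both chains, which is a contradiction.

The two pieces therefore have $\sum|\delta_e|\ge1$ in total. Every fork of the pair, except possibly the last, is followed by such a meeting. So the pair forks at most $1+\Sigma_i+\Sigma_j$ times.

If $l$ distinct gaps of the $m$ chains start at a stamp, at least $l-1$ pairs fork there. At most $m$ gaps that meet the window start before it. The number of distinct gaps meeting the window is thus at most

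$$|S\cap[t,t+L]|+m+m^2+m\Sigma.$$

For almost every $\tau$, the number $k(\tau)$ is at most the number of distinct gaps containing $\tau$, plus $1$ if some chain does not cover $\tau$. Each gap has length at most $1+|\delta_e|$, and $\mathbf x^j$ leaves at most $E(\mathbf x^j)$ of the window uncovered. Therefore

$$\int_t^{t+L}k(\tau)\,d\tau\le|S\cap[t,t+L]|+m+m^2+(m+1)\Sigma.$$

Substitute this in (19). For large $B$ the total coefficient of $\Sigma$ is negative, and the remaining errors are $o(L/B^2)$. The lemma follows from (17). ∎

### F. Proof of Lemma 7

If $r>2$, let $\mathcal H=\mathcal H_r$. If $r\le2$, let $\mathcal H$ be the convex subfamily formed from singletons and from pairs at least $4$ apart. In both cases,

$$\tfrac12R(Z)-\sup_{H\in\mathcal H}\mathbb EH(Z)\le\kappa(r)\quad\text{for all }Z\in\mathcal Z. \tag{20}$$

For $r>2$ this is the definition of $\kappa$. For $r\le2$ we may center $Z$, since the allowed sets are closed under translation. Use the notation of Appendix D. If $w\ge2$, the mixture attaining (15) lies in $\mathcal H$, which gives (20). If $w<2$, take $H=0$; then (16) gives $\frac12R(Z)<\Lambda^2/4<14<\kappa(r)$.

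Fix $\gamma_0\in(\kappa(r),\gamma)$. Consider the locally uniform limits of functions in $\mathcal H$, and keep those limits that are at least $-\gamma_0$ on $[-M,M]$. They are convex, at most $q^2/2$, and at least $-\gamma_0$ at the origin. They therefore form a compact set, which contains $0$. By Fatou's lemma,

$$\mathcal J(H)=\int_{-M}^M\frac{dq}{\gamma_0+H(q)}$$

attains a finite minimum $\mathcal J^*$ on this set, at some $H^*$. Since $H^*$ is Lipschitz on $[-M,M]$, finiteness forces $\gamma_0+H^*>0$ there.

Let $Z\in\mathcal Z$ have density $(\gamma_0+H^*)^{-2}/C$ on $[-M,M]$, where $C$ is the normalizing constant. Differentiating $\mathcal J$ from $H^*$ toward any $H\in\mathcal H$ gives

$$\mathbb EH(Z)\le\mathbb EH^*(Z)=\mathcal J^*/C-\gamma_0.$$

Also $R(Z)=(\mathcal J^*)^2/C$. By (20),

$$\kappa(r)\ge\gamma_0+\frac{\mathcal J^*(\mathcal J^*-2)}{2C},$$

and hence $\mathcal J^*<2$. By approximation, some $H\in\mathcal H$ has $\gamma_0+H>0$ on $[-M,M]$ and $\mathcal J(H)<2$.

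Finally, multiply all its speeds by $s=\sqrt{\gamma/\gamma_0}>1$. This replaces $H(q)$ by $s^2H(q/s)$, which is again in $\mathcal H$. A change of variables gives (10) with $1-6\eta=1/s$, which does not depend on $M$. ∎

### G. Proof of Theorem 3

*Lower bound.* Fix a zero-mean $Z\in\mathcal Z$, and let $\alpha+\beta k$ be a supporting line of $V_Z$ at $r$. Apply Lemmas 2 and 6 with $\omega=1/B$. We have $\int_0^{T-L}|S\cap[t,t+L]|\,dt\le L|S|$, so (5) gives

$$\liminf B^2\Delta_{\rm dec}\ge\tfrac12\big(R(Z)-\alpha-\beta r\big)-\epsilon=\tfrac12\big(R(Z)-V_Z(r)\big)-\epsilon.$$

Let $\epsilon\to0$ and take the supremum over $Z$.

*Choice of speed sets.* Let $\gamma>\kappa(r)$ and take $\eta$ from Lemma 7. Put $\eta'=\frac\eta4\min\{1,r-1\}$ and $K=\log^5B$. Fix $M\ge4$ with

$$\eta'M^{3/2}\ge8\gamma,\qquad\frac{16}{\eta'\sqrt M}\le\frac\eta2,$$

and let $H_0$ be the function given by Lemma 7. After a small perturbation, its sets with more than two speeds consist of rationals.

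Form a new mixture $\hat H$. Give weight $1-\eta$ to $H_0$. For each $i\ge1$ with $4^i\le K+1$, give weight $\eta'2^{-i}$ to each of $\{0,4^i\}$ and $\{0,-4^i\}$. Give the remaining weight to $\{0\}$. The mean set size is at most

$$(1-\eta)r+\eta+2\eta'\le r-\tfrac12\eta(r-1). \tag{21}$$

The added sets contribute a nonnegative function, so $\gamma+\hat H\ge(1-\eta)(\gamma+H_0)+\eta\gamma$. The part of the integral (6) over $[-M,M]$, computed with $\hat H$, is therefore at most $1-5\eta$.

For $4\le|q|\le K+1$, the added sets contribute at least $\eta'|q|^{3/2}/4$, as is seen from the index $i$ with $4^i\le|q|<4^{i+1}$. Convexity, together with $H_0(0)\le0$ and $H_0(\pm M)\ge-\gamma$, gives $H_0(q)\ge-\gamma|q|/M$ for $|q|\ge M$. Thus

$$\hat H(q)\ge\eta'|q|^{3/2}/8,\qquad M\le|q|\le K+1. \tag{22}$$

The rest of the integral is then at most $16/(\eta'\sqrt M)\le\eta/2$.

*Conditions (a) and (c) of Lemma 3.* Apply Definition 3 to this mixture, with $\omega=1/B$. Take $\tau_j=\frac14$ for a singleton, the reciprocal of the spacing for a pair, and a common denominator for a larger set. Then $L=B^{3/2}+\tilde O(B)$, and all gaps have length $1+\tilde O(1/B)$.

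In one block, the grid of speed $v$ has $\sum_e|\delta_e|=\tau_j|v|$ and jitter $(\tau_jv)^2/(2(\ell_j+\tau_jv))$. A route that picks the speeds $v_j$ therefore has speed $\sum_j\theta_jv_j$ and cost $\frac12\sum_j\theta_jv_j^2$, both up to $\tilde O(B^{-1/2})$. So (a) holds, and $H=\hat H+o(1)$ uniformly for $|q|\le K+1$. Since $\gamma+\hat H\ge\eta\gamma$ on this range, the integral bounds above and (22) give (c).

*Condition (b).* Let $\bar k$ be the average of $|\mathcal V_j|$ over the frame, weighted by block length. Assign each block the surplus $(|\mathcal V_j|-\bar k)\ell_j$. The surpluses sum to zero. Let $\sigma$ be the largest of their absolute values.

Order the blocks by taking one with negative surplus when the running sum is positive, and one with nonnegative surplus otherwise. The running sum then stays in $[-\sigma,\sigma]$. Any interval of length $x$ consequently contains at most

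$$(\bar k+o(1))x+2\sigma+O(1)$$

stamps. By (21), the coefficient of $x$ is below some fixed $r'<r$.

In general $\sigma=O(B)$, which suffices if $B_s/B\to\infty$. If $r\le2$, all sets have at most two elements and all $\tau_j\le\frac14$. Then $\sigma\le B/4+1$, which suffices for $B_s\ge B$.

In either case, Lemma 3 gives $\limsup B^2\Delta_{\rm dec}\le\gamma$, and we let $\gamma\downarrow\kappa(r)$. If $r>2$ and only $B_s\ge B$ is assumed, the policy for $r=2$ still satisfies (b), so $\Delta_{\rm dec}=O(B^{-2})$.

*Comparison with $\pi^2/2$.* For $H\in\mathcal H_r$, write $2H(q)=q^2-\varrho(q)$ with $\varrho\ge0$. A set $\mathcal V$ of $k$ points has $\int_{-1}^1\operatorname{dist}(q,\mathcal V)^2dq\ge2/(3k^2)$. By Jensen's inequality, $\int_{-1}^1\varrho\ge2/(3r^2)$. For $\gamma>\kappa(r)$ and $M\ge1$, inequality (10) then gives

$$1>\int_{-M}^M\frac{dq}{2\gamma+q^2}+\frac2{3r^2(2\gamma+1)^2}.$$

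Letting $M\to\infty$ and $\gamma\downarrow\kappa(r)$ shows that $\kappa(r)>\pi^2/2$.

Conversely, let $\gamma>\pi^2/2$, and choose $\eta$ with $\pi/\sqrt{2\gamma}<1-6\eta$. The construction above needs (10) for only one value of $M$, which is the same for all $r\ge2$. A sufficiently fine finite set $\mathcal V\subset[-M,M]$ satisfies (10), and $H_{\mathcal V}\in\mathcal H_r$ once $r\ge|\mathcal V|$. For all large $r$, the coefficient $\gamma$ is therefore achievable when $B_s/B\to\infty$, and the lower bound gives $\kappa(r)\le\gamma$. ∎
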